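\documentclass[a4paper,10pt]{article}
\usepackage[margin=29mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{A Short Proof of the Quadratic Convergence of Newton's Method for Nonlinear Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Zhang proved that Newton's method for a nonlinear optimal control problem converges quadratically in $L^\infty$ near an optimal control whose second variation is coercive in $L^2$, and they gave an explicit radius of convergence. This paper gives a short, self-contained proof of their theorem. The passage from $L^2$ to $L^\infty$ is made by testing a variational equation with the restriction of its solution to a level set. The required smoothness comes from one integration by parts and one trilinear estimate. No Legendre--Clebsch condition, linear-quadratic control theory, or differentiation of the adjoint state is used. The same argument proves their convergence theorem in $L^2$. In both norms, the resulting radius exceeds $4/3$ times theirs.

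\medskip\noindent
\textbf{Keywords.} optimal control, Newton's method, two-norm discrepancy, truncation, radius of convergence

\smallskip\noindent
\textbf{Mathematics Subject Classification (2020).} 49M15, 49K15, 65K10
\end{abstract}

\section{Introduction}

Fix $T>0$ and $x_0\in\RR^n$. A control $u\in L^2(0,T;\RR^m)$ determines a state $x$ through
\begin{equation}\label{state}
\dot x(t)=b(t,x(t),u(t)),\qquad x(0)=x_0,
\end{equation}
and the problem is to minimize
\begin{equation}\label{cost}
J(u)=\int_0^T f(t,x(t),u(t))\dd t+g(x(T))
\end{equation}
over all controls. With the Hamiltonian $H(t,x,u,p)=p\cdot b(t,x,u)+f(t,x,u)$, the adjoint $p$ of $u$ is defined by
\begin{equation}\label{adjoint}
\dot p(t)=-H_x(t,x(t),u(t),p(t)),\qquad p(T)=g_x(x(T)).
\end{equation}

Newton's method improves a control by minimizing the quadratic model of $J$ formed from the first and second variations. Its analysis meets the two-norm discrepancy: the second variation is coercive in $L^2$, but it need not depend continuously on the control in that norm \cite[Example 3.8]{FZ}.

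\subsection{Related work}

The two-norm framework goes back to Maurer \cite{Maurer}. Quadratic convergence of Lagrange--Newton and sequential quadratic programming methods in the stronger norm was proved by Alt and Malanowski \cite{AM} and by Dontchev, Hager, Poore and Yang \cite{DHPY}, using stability of solutions under perturbations. Casas and Mateos \cite{CM} treated an iteration in the control alone, for costs with a Tikhonov term. They pass from $L^2$ to $L^\infty$ by bootstrapping a pointwise formula for the solution of the quadratic subproblem.

The result reproved here is due to Feng and Zhang \cite[Theorems 5.4 and 5.5]{FZ}. They differentiate the state and the adjoint with respect to the control, represent $J''$ as an operator, and prove that it is Lipschitz continuous. From coercivity they derive the strengthened Legendre--Clebsch condition $H_{uu}\ge\alpha I$. This lets them solve the optimality system of a linear-quadratic problem pointwise for the control, and so invert $J''$ in $L^\infty$. A Neumann series and the usual Newton estimate complete the proof.

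Several ingredients of the present proof are classical. Testing on level sets is the idea of Stampacchia's truncation method for elliptic equations \cite{Stampacchia}. Identity \eqref{weak} is the usual Lagrangian form of the gradient. The final recursion, with its factor $2/3$, is that of Rheinboldt \cite{Rheinboldt} and of Traub and Wo\'zniakowski \cite{TW}. As in \cite{CM,FZ}, an integral bound precedes the uniform bound, and the constant $\gamma_\infty$ below has the same form as the one in \cite{FZ}.

\subsection{Main results}

Theorem~\ref{main} gives quadratic convergence of the controls and of the gradients in $L^\infty$, and also in $L^2$ when $b_{uu}$ and $f_{uu}$ do not depend on $u$. Its proof makes two simplifications.

First, the second variation $Q$ satisfies $|Q(v,w)|\le\kappa\norm{v}_1\norm{w}_1$ whenever $v$ and $w$ have disjoint supports. For a coercive form with this property, two choices of test function give the $L^\infty$ estimate (Lemma~\ref{level}). This replaces the Legendre--Clebsch condition, the optimality system of the subproblem, and the pointwise formula for its solution.

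Second, the difference of two gradients has an exact expression of the same shape as $Q$ (Lemma~\ref{gradient}). One trilinear estimate then controls both the change in $Q$ and the Newton remainder, in both norms. The linearized adjoint equation never appears, and second-order differentiability of $J$ need not be established.

Proposition~\ref{compare} checks that the radii obtained exceed those of \cite{FZ}, so both convergence theorems are recovered in full. The Riccati characterization of coercivity in \cite{FZ} is a separate result, which is neither used nor reproved.

\subsection{Organization of the paper}

Section~2 fixes the setting. Section~3 estimates the first and second variations, and Section~4 contains the level-set argument. Section~5 proves convergence, compares the radii, and ends with an example.

\section{Notation and preliminaries}

\subsection{Notation}

$\triangleright$ \emph{Norms.} The norm of $L^q=L^q(0,T;\RR^m)$ is $\norm{\cdot}_q$, the conjugate exponent of $q$ is $q'$, and $\inner{\cdot}{\cdot}$ is the inner product of $L^2$. Pairs $z=(x,u)$ carry the sum $|z|=|x|+|u|$ of the Euclidean norms, and derivatives carry the induced multilinear norms. The argument $t$ is usually omitted.

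$\triangleright$ \emph{The terminal time.} Changing the data at one instant does not affect \eqref{state}--\eqref{adjoint}. We therefore let every control vanish at $T$, and we set $b(T,\cdot)=0$ and $f(T,x,u)=g(x)$. With
\[
\mu(\varphi)=\int_0^T\varphi(t)\dd t+\varphi(T),
\]
we then have $J(u)=\mu(f(z))$ and $H(T,z,p)=g(x)$. Pointwise bounds on trajectories are meant almost everywhere and at $t=T$.

$\triangleright$ \emph{Majorants.} With $L$ as in the assumptions below, put
\[
\ell=L\ee^{LT},\qquad v^\sharp(t)=|v(t)|+\ell\norm{v}_1\quad(v\in L^2).
\]

\subsection{Preliminaries}

The following two assumptions hold throughout, with one constant $L>0$.

\begin{assumption}\label{A1}
Each $\varphi\in\{b,f,g\}$ is measurable and twice differentiable in $z$, with
\[
|\varphi_{zz}(z)|\le L,\qquad |\varphi_{zz}(z)-\varphi_{zz}(\tilde z)|\le L|z-\tilde z|
\]
for all $t,z,\tilde z$. Here $g$ is regarded as a function of $z$ that does not depend on $u$.
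\end{assumption}

\begin{assumption}\label{A2}
For all $t,z$ and for $\varphi\in\{f,g\}$,
\[
|b|\le L(1+|z|),\quad |b_z|\le L,\quad |\varphi|\le L(1+|z|^2),\quad|\varphi_z|\le L(1+|z|).
\]
\end{assumption}

These follow from \cite[Assumptions 2.1 and 2.2]{FZ} with the same $L$, whether the derivatives there are measured in the Euclidean operator norm or in the Frobenius norm. Every control $u$ has a unique state and adjoint. We write $z=(x,u)$ and $p$ for its trajectory and adjoint, and likewise $\tilde z,\tilde p$ for $\tilde u$ and $\bar z,\bar p$ for $\bar u$. Put
\[
h(u)=L(1+\norm{p}_\infty).
\]
For each $t$, the map $H_{zz}(t,\cdot,p(t))$ is bounded by $h(u)$ and has Lipschitz constant at most $h(u)$.

For $v\in L^2$, let $Y_uv=(y,v)$, where $\dot y=b_x(z)y+b_u(z)v$ and $y(0)=0$. The \emph{second variation} at $u$ is the symmetric bilinear form
\begin{equation}\label{Q}
Q_u(v,w)=\mu\bigl(H_{zz}(z,p)(Y_uv,Y_uw)\bigr).
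\end{equation}
The contribution of $t=T$ is the usual term involving $g_{xx}(x(T))$. The \emph{second-order coercivity condition} at $\bar u$ requires that, for some $\alpha>0$,
\begin{equation}\label{SSC}
Q_{\bar u}(v,v)\ge\alpha\norm{v}_2^2\qquad\text{for all }v\in L^2.
\end{equation}

We use Gronwall's inequality in the following form. Let $\rho\ge0$ be integrable, and let $\xi$ be absolutely continuous with either $\xi(0)=0$ or $|\xi(T)|\le L\rho(T)$. Then
\begin{equation}\label{gronwall}
|\dot\xi|\le L(|\xi|+\rho)\ \text{ a.e.}\quad\Longrightarrow\quad|\xi|\le\ell\mu(\rho)\ \text{ on }[0,T].
\end{equation}

\section{Analysis of the first and second variations}

In this section $u,\tilde u\in L^2$ are arbitrary, and
\[
e=\tilde u-u,\qquad d=e^\sharp,\qquad\tilde h=h(\tilde u).
\]

\subsection{The difference of two gradients}

\begin{lemma}\label{ode}
For every $v\in L^2$,
\begin{gather}
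|\tilde z-z|\le d,\qquad|Y_uv|\le v^\sharp,\label{first}\\
|Y_{\tilde u}v-Y_uv|\le\ell\mu(dv^\sharp),\qquad
|\tilde z-z-Y_ue|\le\tfrac12\ell\mu(d^2),\qquad
L|\tilde p-p|\le\tilde h\ell\mu(d).\label{second}
\end{gather}
\end{lemma}

\begin{proof}
Write $Y_uv=(y,v)$, $Y_{\tilde u}v=(\tilde y,v)$ and $Y_ue=(y_e,e)$. Applying \eqref{gronwall} to $\tilde x-x$ with $\rho=|e|$, and to $y$ with $\rho=|v|$, gives \eqref{first}. The differences in \eqref{second} satisfy
\begin{align*}
\xi&=\tilde y-y: & \dot\xi&=b_x(z)\xi+[b_z(\tilde z)-b_z(z)]Y_{\tilde u}v,\\
\xi&=\tilde x-x-y_e: & \dot\xi&=b_x(z)\xi+[b(\tilde z)-b(z)-b_z(z)(\tilde z-z)],\\
\xi&=\tilde p-p: & -\dot\xi&=b_x(z)^\top\xi+[H_x(\tilde z,\tilde p)-H_x(z,\tilde p)].
\end{align*}
The first two vanish at $0$, and the third has $|\xi(T)|\le Ld(T)\le\tilde hd(T)$. Apply \eqref{gronwall} with $\rho=dv^\sharp$, $d^2/2$ and $\tilde hd/L$, respectively.
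\end{proof}

\begin{lemma}\label{gradient}
The functional $J$ is Fr\'echet differentiable on $L^2$, with gradient $J'(u)=H_u(z,p)$. For every $w\in L^2$,
\begin{equation}\label{secant}
\inner{J'(\tilde u)-J'(u)}{w}=\mu\bigl([H_z(\tilde z,\tilde p)-H_z(z,\tilde p)]Y_uw\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{A2} gives $H_u(z,p)\in L^2$. Let $Z=(\xi,w)$, where $\xi$ is any absolutely continuous function with $\xi(0)=0$. By \eqref{adjoint} and integration by parts,
\begin{equation}\label{weak}
\inner{H_u(z,p)}{w}=\mu\bigl(H_z(z,p)Z\bigr)-\int_0^Tp\cdot\dot\xi\dd t.
\end{equation}
The choice $Z=\tilde z-z$ yields
\[
J(\tilde u)-J(u)-\inner{H_u(z,p)}{e}=\mu\bigl(H(\tilde z,p)-H(z,p)-H_z(z,p)(\tilde z-z)\bigr).
\]
The modulus of the right side is at most $\frac12h(u)\mu(d^2)=O(\norm{e}_2^2)$, which identifies the gradient.

Now write \eqref{weak} at $\tilde u$ and at $u$, both times with $Z=Y_uw$, and subtract. Since $(\tilde p-p)\cdot\dot\xi=[H_z(z,\tilde p)-H_z(z,p)]Z$ a.e., and the latter expression vanishes at $T$, the result is \eqref{secant}.
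\end{proof}

\subsection{A trilinear estimate}

From now on, the exponent $\beta$ is subject to the condition
\begin{equation}\label{cases}
\beta=\infty,\qquad\text{or}\qquad\beta=2\text{ and }b_{uu},f_{uu}\text{ do not depend on }u.
\end{equation}
Define
\begin{equation}\label{constants}
a=1+\ell(T+1),\quad D=3\ell(1+a)+\ell^2T(3a^2+4a+2),\quad c_\infty=1+TD,\quad c_2=\sqrt T\,D.
\end{equation}

\begin{proposition}\label{smooth}
Assume \eqref{cases}, and let $q\in\{2,\beta\}$. If $e\in L^\beta$, $v\in L^q$ and $w\in L^2$, then
\begin{align}
|Q_{\tilde u}(v,w)-Q_u(v,w)|&\le\tilde hc_\beta\norm{e}_\beta\norm{v}_q\norm{w}_{q'},\label{lip}\\
|\inner{J'(\tilde u)-J'(u)}{w}-Q_u(e,w)|&\le\tfrac12\tilde hc_\beta\norm{e}_\beta^2\norm{w}_{\beta'}.\label{taylor}
\end{align}
\end{proposition}

\begin{proof}
Put $M=H_{zz}(z,p)$ and $M_\theta=H_{zz}(z+\theta(\tilde z-z),\tilde p)$ for $0\le\theta\le1$. By Lemma~\ref{ode},
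\begin{equation}\label{M}
|M_\theta|\le\tilde h,\qquad|M_\theta-M_0|\le\theta\tilde hd,\qquad|M_0-M|\le\tilde h\ell\mu(d).
\end{equation}
Let $V,W$ be the images of $v,w$ under $Y_u$, and let $\tilde V,\tilde W$ be their images under $Y_{\tilde u}$. By \eqref{Q} and \eqref{secant}, the differences in \eqref{lip} and \eqref{taylor} equal
\begin{gather*}
\mu\bigl((M_1-M)(V,W)+M_1(\tilde V-V,W)+M_1(\tilde V,\tilde W-W)\bigr),\\
\int_0^1\mu\bigl((M_\theta-M)(Y_ue,W)+M_\theta(\tilde z-z-Y_ue,W)\bigr)\dd\theta.
\end{gather*}
Insert \eqref{first}, \eqref{second} and \eqref{M} term by term. The two moduli are at most $\tilde h\Gamma(e,v,w)$ and $\frac12\tilde h\Gamma(e,e,w)$, respectively, where
\[
\Gamma(e,v,w)=\mu(e^\sharp v^\sharp w^\sharp)+\ell\sum_{\rm cyc}\mu(e^\sharp)\mu(v^\sharp w^\sharp)
\]
and the sum runs over the three cyclic permutations of $(e,v,w)$. We have $\mu(e^\sharp)=a\norm{e}_1$ and $\mu(v^\sharp w^\sharp)=\int_0^T|v||w|\dd t+\ell(1+a)\norm{v}_1\norm{w}_1$. Expanding the first term in the same way gives
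\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma(e,v,w)={}&\int_0^T|e||v||w|\dd t+\ell(1+a)\sum_{\rm cyc}\norm{e}_1\int_0^T|v||w|\dd t\\
&+\ell^2(3a^2+4a+2)\norm{e}_1\norm{v}_1\norm{w}_1.
\end{aligned}
\end{equation}
By H\"older's inequality, the terms after the first add up to at most $T^{1-1/\beta}D\norm{e}_\beta\norm{v}_q\norm{w}_{q'}$.

If $\beta=\infty$, the first term is at most $\norm{e}_\infty\norm{v}_q\norm{w}_{q'}$, and both estimates follow. If $\beta=2$, the $uu$ block of $M_\theta-M_0$ has norm at most $\theta\tilde h|\tilde x-x|\le\theta\tilde h(d-|e|)$. Estimating the four blocks separately gives
\[
|(M_\theta-M_0)(V,W)|\le\theta\tilde h\bigl(dv^\sharp w^\sharp-|e||v||w|\bigr).
\]
This removes the first term of \eqref{Gamma} from both bounds and completes the proof.
\end{proof}

\section{Consequences of the second-order coercivity condition}

\subsection{A level-set estimate}

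By \eqref{first} and $|g_{xx}|\le L$,
\begin{equation}\label{offdiag}
\begin{aligned}
|Q_u(v,w)|&\le h(u)\int_0^Tv^\sharp w^\sharp\dd t+Lv^\sharp(T)w^\sharp(T)\\
&=h(u)\int_0^T|v||w|\dd t+\kappa(u)\norm{v}_1\norm{w}_1,
\end{aligned}
\end{equation}
where $\kappa(u)=h(u)\ell(2+\ell T)+L\ell^2$. Thus $Q_u$ is bounded on $L^2$, and the next lemma applies to it whenever it is coercive.

\begin{lemma}\label{level}
Let $\alpha>0$ and $\kappa,\rho\ge0$. Let $Q$ be a bilinear form on $L^2$ such that $Q(w,w)\ge\alpha\norm{w}_2^2$ for all $w$, and
\[
|Q(v,w)|\le\kappa\norm{v}_1\norm{w}_1\qquad\text{whenever }|v||w|=0\text{ a.e.}
\]
Put $\gamma_2=\alpha$ and $\gamma_\infty=\alpha^2/(\alpha+\kappa T)$, and let $\beta\in\{2,\infty\}$. If $v\in L^2$ satisfies $|Q(v,w)|\le\rho\norm{w}_{\beta'}$ for all $w\in L^2$, then $\norm{v}_\beta\le\rho/\gamma_\beta$.
\end{lemma}

\begin{proof}
Testing with $w=v$ gives $\alpha\norm{v}_2^2\le\rho\norm{v}_{\beta'}$, which settles the case $\beta=2$. For $\beta=\infty$ it gives $\norm{v}_1\le T\rho/\alpha$, since $\norm{v}_1^2\le T\norm{v}_2^2$. Now test with $w=v\mathbf 1_E$, where $E=\{|v|>\rho/\gamma_\infty\}$. As $v-w$ and $w$ have disjoint supports,
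\[
\alpha\int_E|v|^2\dd t\le Q(v,w)-Q(v-w,w)\le(\rho+\kappa\norm{v}_1)\int_E|v|\dd t\le\frac{\alpha\rho}{\gamma_\infty}\int_E|v|\dd t.
\]
By the definition of $E$, this forces $E$ to have measure zero.
\end{proof}

\subsection{Stability near a coercive point}

Let $\bar u$ satisfy \eqref{SSC}. For the rest of the paper, set
\begin{equation}\label{radius}
\gamma_2=\alpha,\qquad\gamma_\infty=\frac{\alpha^2}{\alpha+\kappa(\bar u)T},\qquad
\Lambda_\beta=h(\bar u)c_\beta,\qquad R_\beta=\frac{2\gamma_\beta}{3\Lambda_\beta}.
\end{equation}

\begin{proposition}\label{stable}
Assume \eqref{SSC} and \eqref{cases}, and suppose that $\delta:=\Lambda_\beta\norm{u-\bar u}_\beta<\gamma_\beta$. Then $Q_u$ is coercive on $L^2$. If $v\in L^2$ satisfies $|Q_u(v,w)|\le\rho\norm{w}_{\beta'}$ for all $w\in L^2$, then $\norm{v}_\beta\le\rho/(\gamma_\beta-\delta)$.
\end{proposition}

\begin{proof}
Use \eqref{lip} with $\tilde u=\bar u$. For $q=2$ it gives $Q_u(w,w)\ge(\alpha-\delta)\norm{w}_2^2$, and $\delta<\gamma_\beta\le\alpha$. Hence Lemma~\ref{level} applies to $Q_u$ and shows that $v\in L^\beta$. For $q=\beta$, estimate \eqref{lip} now gives $|Q_{\bar u}(v,w)|\le(\rho+\delta\norm{v}_\beta)\norm{w}_{\beta'}$. Lemma~\ref{level}, applied to $Q_{\bar u}$, yields $\gamma_\beta\norm{v}_\beta\le\rho+\delta\norm{v}_\beta$.
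\end{proof}

\section{Convergence analysis of Newton's method}

\subsection{Newton iteration}

In the present notation, Algorithm~1 of \cite{FZ} reads
\begin{equation}\label{newton}
v^k=\operatorname*{arg\,min}_{v\in L^2}\Bigl\{\inner{J'(u^k)}{v}+\tfrac12Q_{u^k}(v,v)\Bigr\},\qquad u^{k+1}=u^k+v^k.
\end{equation}
If $Q_{u^k}$ is coercive, it is an equivalent inner product on $L^2$. By the Riesz representation theorem, the minimizer then exists, is unique, and is characterized by
\begin{equation}\label{step}
Q_{u^k}(v^k,w)=-\inner{J'(u^k)}{w}\qquad\text{for all }w\in L^2.
\end{equation}
If the algorithm stops at a stationary control, we continue the sequence as a constant one, in agreement with \eqref{step}.

\subsection{Local quadratic convergence}

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, and let $\beta$ satisfy \eqref{cases}. Let $\bar u\in L^\beta$ be an optimal control, or merely a stationary point of $J$, that satisfies \eqref{SSC}. If $\norm{u^0-\bar u}_\beta<R_\beta$, with $R_\beta$ given by \eqref{radius}, then:
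\begin{enumerate}
\item[\textup{(i)}] Each subproblem in \eqref{newton} has a unique solution, $u^k\to\bar u$ in $L^\beta$, and
\[
\norm{u^{k+1}-\bar u}_\beta\le\frac{\Lambda_\beta\norm{u^k-\bar u}_\beta^2}{2(\gamma_\beta-\Lambda_\beta\norm{u^k-\bar u}_\beta)}\le\frac{\norm{u^k-\bar u}_\beta^2}{R_\beta}.
\]
\item[\textup{(ii)}] $J'(u^k)\to0$ in $L^\beta$, and $\norm{J'(u^{k+1})}_\beta\le C\norm{J'(u^k)}_\beta^2$ with $C$ independent of $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $\norm{u^k-\bar u}_\beta<R_\beta$. Proposition~\ref{stable} applies at $u^k$ with $\delta<\frac23\gamma_\beta$, so $v^k$ is well defined. From \eqref{step} and $J'(\bar u)=0$,
\[
Q_{u^k}(u^{k+1}-\bar u,w)=\inner{J'(\bar u)-J'(u^k)}{w}-Q_{u^k}(\bar u-u^k,w).
\]
By \eqref{taylor}, the modulus of the right side is at most $\frac12\Lambda_\beta\norm{u^k-\bar u}_\beta^2\norm{w}_{\beta'}$. Proposition~\ref{stable} gives the first inequality in (i), and $\gamma_\beta-\delta>\gamma_\beta/3$ gives the second. By induction, all iterates exist and
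\[
\norm{u^k-\bar u}_\beta\le R_\beta\bigl(\norm{u^0-\bar u}_\beta/R_\beta\bigr)^{2^k}\longrightarrow0.
\]

(ii) Assumption~\ref{A2} shows that $J'(u^k)\in L^\beta$. By \eqref{step} and Proposition~\ref{stable}, we have $\norm{v^k}_\beta\le3\norm{J'(u^k)}_\beta/\gamma_\beta$. Apply \eqref{taylor} with $(u,\tilde u)=(u^k,u^{k+1})$, use \eqref{step}, and take the supremum over $w\in L^2$ with $\norm{w}_{\beta'}\le1$. This gives
\[
\norm{J'(u^{k+1})}_\beta\le\tfrac12c_\beta h(u^{k+1})\norm{v^k}_\beta^2\le\frac{9c_\beta h(u^{k+1})}{2\gamma_\beta^2}\norm{J'(u^k)}_\beta^2.
\]
By (i), $v^k\to0$ in $L^\beta$. The last estimate in \eqref{second}, with $\tilde u=\bar u$, shows that $h(u^k)\to h(\bar u)$. Both assertions follow.
\end{proof}

\subsection{Comparison of the radii of convergence}

The convergence proof is complete. To recover the exact statements of \cite[Theorems 5.4 and 5.5]{FZ}, we compare $R_\infty$ and $R_2$ with the radii $r_3$ and $r_4$ given there. Those radii are built from $N=1+\norm{\bar u}_1$ and the constants
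\begin{align*}
C_x&=\max\{\ee^{LT}(|x_0|+LT),\ell\},\qquad K_p=\ell(1+C_x)(T+1),\\
C_p&=\max\{K_p,\ \ell[C_x+(C_xT+1)(1+K_p)]\},\\
C_1&=\max\{C_x,\ C_p,\ L(C_p+C_x+C_pC_x),\ L(1+C_p)\},\\
C_y&=\ell(1+C_1T)(1+\ell T),\qquad K_\psi=\ee^{LT}[LC_y+C_1(C_yT+1)],\\
C_2&=\max\{C_y,\ K_\psi,\ \ell(C_y+K_\psi T)(C_1T+1)+\ee^{LT}C_1(C_yT^2+2C_yT+T+1)\}.
\end{align*}
With the abbreviation $B=C_1+C_2[L(C_1T+2)+C_1(T+2)]$, the remaining definitions are
\begin{gather*}
C_3=C_1+TB,\qquad C_4=\sqrt T\,B,\qquad
\gamma=\frac{\alpha^2}{\alpha+TN[C_1\ell(2+\ell T)+L\ell^2]},\\
r_3=\min\Bigl\{\frac{\alpha}{C_3N},\frac{\sqrt{C_3^2N^2+C_3T\gamma}-C_3N}{C_3T}\Bigr\},\qquad
r_4=\frac{\sqrt{C_4^2N^2+C_4\sqrt T\alpha}-C_4N}{C_4\sqrt T}.
\end{gather*}

\begin{proposition}\label{compare}
One has $R_\infty>\frac43r_3$ and $R_2>\frac43r_4$.
\end{proposition}

\begin{proof}
Concavity of the square root gives $r_3<\gamma/(2C_3N)$ and $r_4<\alpha/(2C_4N)$. It therefore suffices to show that $\gamma_\infty\ge\gamma$, $\Lambda_\infty\le C_3N$ and $\Lambda_2\le C_4N$. With $h_0=L(1+K_p)$, all three follow from
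\begin{equation}\label{goal}
h(\bar u)\le h_0N,\qquad h_0\le C_1,\qquad h_0D\le B.
\end{equation}
Gronwall's inequality gives $|\bar x|\le C_xN$, and then \eqref{gronwall} gives $|\bar p|\le\ell\mu(1+|\bar z|)\le K_pN$. This proves the first inequality in \eqref{goal}. The second holds because $K_p\le C_p$.

For the third, put $\sigma=1+\ell T$ and $\tau=1+\ell T(1+a)$, so that $a=\sigma+\ell$. Since $a\ge1$,
\[
D=\ell(1+\sigma)+\ell\tau(1+3a)\le\ell(1+\sigma)+2\tau(\ell+\ell a^2).
\]
From $C_x\ge\ell$ we get $C_p\ge\ell[\ell+\sigma(1+K_p)]$ and $1+K_p\ge a+\ell(a-1)$. Also $C_y\ge\ell\sigma$. Consequently,
\begin{align*}
\ell(1+\sigma)h_0&\le LC_x(1+C_p)+LC_p\le C_1, & \ell h_0&\le LC_p\le LC_1,\\
\ell a^2&=\ell[\ell+\sigma a+\ell(a-1)]\le C_p\le C_1, & \tau C_1&\le C_1(1+2C_yT+\ell C_yT)\le C_2.
\end{align*}
Together with $h_0\le C_1$, these give
\[
h_0D\le C_1+2\tau C_1(L+C_1)\le C_1+2C_2(L+C_1)\le B.\qedhere
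\]
\end{proof}

\subsection{An example}

The classical two-cycle for Newton's method (compare \cite{TW}) shows that the factor $2/3$ in \eqref{radius} cannot be replaced by a larger absolute constant when $\beta=\infty$.

\begin{example}
Let $n=m=1$, $b=0$, $g=0$ and $f=\phi(u)$, where $\phi(0)=\phi'(0)=0$ and $\phi''(u)=\max\{1-|u|,0\}$. The assumptions hold with $L=1$. The control $\bar u=0$ is optimal, with $\alpha=h(\bar u)=1$, so $R_\infty\to2/3$ as $T\to0$. Since $\phi'(\pm2/3)=\pm4/9$ and $\phi''(\pm2/3)=1/3$, the iterates starting from $u^0\equiv2/3$ alternate between $2/3$ and $-2/3$ for every $T$.
\end{example}

\begin{thebibliography}{9}

\bibitem{FZ}
Y. Feng and H. Zhang, Convergence analysis of Newton methods for nonlinear optimal control problems, arXiv:2609.30117 (2026).

\bibitem{Maurer}
H. Maurer, First and second order sufficient optimality conditions in mathematical programming and optimal control, \emph{Math. Programming Stud.} 14 (1981), 163--177.

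\bibitem{AM}
W. Alt and K. Malanowski, The Lagrange--Newton method for nonlinear optimal control problems, \emph{Comput. Optim. Appl.} 2 (1993), 77--100.

\bibitem{DHPY}
A. L. Dontchev, W. W. Hager, A. B. Poore and B. Yang, Optimality, stability, and convergence in nonlinear control, \emph{Appl. Math. Optim.} 31 (1995), 297--326.

\bibitem{CM}
E. Casas and M. Mateos, Quadratic convergence of an SQP method for some optimization problems with applications to control theory, \emph{SIAM J. Control Optim.} 64 (2026), 1127--1149; arXiv:2505.22750.

\bibitem{Stampacchia}
G. Stampacchia, Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus, \emph{Ann. Inst. Fourier} 15 (1965), 189--257.

\bibitem{Rheinboldt}
W. C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, \emph{Banach Center Publ.} 3 (1978), 129--142.

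\bibitem{TW}
J. F. Traub and H. Wo\'zniakowski, Convergence and complexity of Newton iteration for operator equations, \emph{J. ACM} 26 (1979), 250--258.

\end{thebibliography}

\end{document}
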